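\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\begin{frontmatter}
\title{The Number of Vectors Needed to Shift a Multiple Eigenvalue of a Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An eigenvalue shift replaces an eigenvalue of an $n\times n$ matrix and keeps the rest of the spectrum, using only partial eigeninformation. The shifts of Brauer, of Rado, and of Chiang and Lin use at least $m$ vectors for an eigenvalue of algebraic multiplicity $m$. We determine, up to a constant factor, how far this number can be reduced when the geometric multiplicity is one. We construct a shift from at most $4\lceil m^{1/3}\rceil$ generalized left and right eigenvectors, chosen in two rounds from chains that need not be biorthonormal. Conversely, if $n\ge 2m$ and the update has rank at most $n/2$, then $m^{1/3}$ vectors are necessary however they are chosen, and $m$ are necessary if they are the leading parts of the two chains. We extend the matching bounds to several eigenvalues, each with Jordan blocks of equal size. The bounds count exactly known vectors, not arithmetic operations.
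\end{abstract}
\end{frontmatter}

\section{Introduction}

Eigenvalue shifts are used for deflation, for the stabilization of control systems~\cite{Bru}, and for accelerating iterations for Riccati and quadratic matrix equations~\cite{GIM,BM}. Their appeal is that the update can be written down from a few vectors, with no other knowledge of the matrix. The basic instance is the following result~\cite{Brauer}.

\begin{Theorem}{\bf (Brauer).}
Let $Av=\lambda_0v$ and $r^*v=1$. The spectrum of $A+(\lambda_1-\lambda_0)vr^*$ is obtained from that of $A$ by changing one copy of $\lambda_0$ into $\lambda_1$.
\end{Theorem}

Suppose now that the eigenvalue $\lambda_0$ of $A\in\C^{n\times n}$ has a single Jordan block, of size $m$. Rado's extension of Brauer's theorem~\cite{Perfect,Bru} moves all $m$ copies by means of a full right Jordan chain $v_1,\ldots,v_m$. Chiang and Lin~\cite{CL} showed that its second half can be traded for the first half of any left chain $u_1,\ldots,u_m$. For even $m$ their update is
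\begin{equation}\label{eq:CL}
\Delta=(\lambda_1-\lambda_0)(VR^*+LU^*),\qquad R^*V=U^*L=I_{m/2},
\end{equation}
where $V=[v_1\ \cdots\ v_{m/2}]$ and $U=[u_1\ \cdots\ u_{m/2}]$. For odd $m$ they use $m+1$ vectors. The point of their construction is that the two chains need not be normalized against each other.

The later shifts of Bini and Meini~\cite{BM} for matrix polynomials and Laurent series also spend one vector on each eigenvalue moved. If the whole Jordan decomposition is available, an update of rank one is enough~\cite{Merzel}. The rank of an update therefore does not measure the information behind it.

In this paper we ask how many vectors a shift really requires. The answer has three parts.
\begin{itemize}
\item At most $4\lceil m^{1/3}\rceil$ generalized eigenvectors suffice, if some of them may be linear combinations of chain vectors chosen after the others have been seen. If only members of the given chains at fixed positions may be used, fewer than $3\lceil m^{1/2}\rceil$ suffice.
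\item Let $n\ge 2m$ and $\rank\Delta\le n/2$. Then at least $m^{1/3}$ vectors are necessary, even if they are arbitrary and the Jordan form of $A$ is known. At least $m$ are necessary if the vectors are leading parts of the chains, as in~\eqref{eq:CL}, or are all right vectors.
\item Suppose several eigenvalues are to be moved, the $i$th having exactly $g_i$ Jordan blocks, all of size $s_i$. Let $K$ be the larger of $(\sum g_i^3s_i)^{1/3}$ and $(\sum g_i^2)^{1/2}$. Then $14K$ vectors suffice. Under the same restrictions, with $m=\sum g_is_i$, at least $K/2$ are needed to remove these eigenvalues.
\end{itemize}
We know of no earlier lower bound for this problem, and of no earlier shift that uses $o(m)$ vectors.

Several ingredients come from elsewhere. The demand that one update work for every matrix consistent with the data follows the informativity framework of van Waarde et al.~\cite{vW}. The Hankel structure of the products $u_i^*v_j$ is the generalized biorthogonality of~\cite{CL}. We read off its entries by baby steps and giant steps, as is done for Krylov sequences in~\cite{KV}. A nearly quadratic advantage of two-sided over one-sided matrix-vector products was found by Amsel et al.~\cite{Amsel} for learning structured matrices. Here the advantage is cubic, because most of the Hankel matrix never has to be learned.

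The paper is arranged as follows. Section~2 defines what it means for vectors to determine an update and proves a converse of~\eqref{eq:CL}. Section~3 treats a single Jordan block, and Section~4 treats several blocks and several eigenvalues. Section~5 lists some open problems.

\section{The Principle of Indistinguishability}

Write $\sigma(A)$ for the spectrum of $A$, and put
\[
\chi_A(z)=\det(zI-A),\qquad \rho_\Delta=\chi_{A+\Delta}/\chi_A.
\]
The number of eigenvalues \emph{moved} by $\Delta$ is the number of poles of $\rho_\Delta$, or equivalently of its zeros, counted with multiplicity. If $\lambda_0$ has algebraic multiplicity $m$, we call $\Delta$ a \emph{shift} of $\lambda_0$ to $\lambda_1\ne\lambda_0$ when
\[
\rho_\Delta(z)=\left(\frac{z-\lambda_1}{z-\lambda_0}\right)^m .
\]

\begin{Definition}\label{def}
Let $V\in\C^{n\times a}$, $U\in\C^{n\times b}$ and $k=a+b$. A matrix $B$ is \emph{indistinguishable} from $A$ on $(V,U)$ if there are nonsingular $S$ and $T$ with
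\begin{equation}\label{eq:ind}
B=S^{-1}AS=T^{-1}AT,\qquad SV=V,\qquad U^*T=U^*.
\end{equation}
An update $\Delta$ is \emph{determined by} $(V,U)$, or by $k$ vectors, if $\chi_{B+\Delta}=\chi_{A+\Delta}$ for every such $B$.
\end{Definition}

Condition~\eqref{eq:ind} says that $B$ has the Jordan form of $A$, that the right vectors play the same role for $B$ as for $A$, and that the left vectors do too. For instance, if the columns of $V$ occupy certain positions in a Jordan chain of $A$, they occupy the same positions in a Jordan chain of $B$. We allow $S\ne T$ because, as in~\cite{CL}, the two sides are not normalized against each other. The theorems of Brauer, of Rado, and of Chiang and Lin apply to $B$ just as they do to $A$. Their updates are thus determined by the vectors from which they are built.

The definition also covers adaptive procedures. Suppose a deterministic procedure receives the Jordan form and two starting vectors, such as $v_m$ and $u_m$. It then requests $Q$ vectors $f(A)x$ or $f(A)^*x$, with polynomials $f$ and vectors $x$ of its choice. Record the starting vectors, inputs and answers in $V$ and $U$. By~\eqref{eq:ind}, the matrix $B$ gives the same answers. If the procedure is correct for all matrices similar to $A$, its output is therefore determined by $2Q+2$ vectors.

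Our first lemma is used to verify that an update is determined.

\begin{Lemma}\label{lem:suff}
Let $\Delta=VCU^*$ for some matrix $C$. Suppose that $\chi_{A+\Delta Z}=\chi_{A+\Delta}$ for every $Z$ with $ZA=AZ$ and $U^*ZV=U^*V$. Then $\Delta$ is determined by $(V,U)$.
\end{Lemma}
\begin{proof}
Given~\eqref{eq:ind}, put $Z=TS^{-1}$. Then $Z$ commutes with $A$ and $U^*Z=U^*S^{-1}$. Hence $U^*ZV=U^*V$ and $S(B+\Delta)S^{-1}=A+\Delta Z$. \hfill$\Box$
\end{proof}

Next we show that, unless $A$ is close in rank to a scalar matrix, the shape of~\eqref{eq:CL} is forced up to a translation.

\begin{Theorem}\label{thm:conv}
Let $\Delta$ be determined by $(V,U)$, and suppose that
\begin{equation}\label{eq:hyp}
k\le n-2\quad\mbox{and}\quad \rank(A-cI)>k\ \mbox{ for all } c\in\C.
\end{equation}
Then $\Delta=cI+VR^*+LU^*$ for some $c\in\C$, $R\in\C^{n\times a}$ and $L\in\C^{n\times b}$.
\end{Theorem}
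\begin{proof}
Let $\mathcal X=\ker U^*$, and let $\mathcal Y$ be the space of row vectors $y$ with $yV=0$. Take $x\in\mathcal X$ and $y\in\mathcal Y$ with $yx=0$. The choice $S=T=I+\tau xy$ shows that
\[
B_\tau=A+\tau(Axy-xyA)-\tau^2(yAx)xy
\]
is indistinguishable from $A$ for every $\tau$. The traces of $(B_\tau+\Delta)^2$ and $B_\tau^2$ do not depend on $\tau$, so neither does the trace of $B_\tau\Delta$. Its coefficient of $\tau^2$ gives
\[
(yAx)(y\Delta x)=0.
\]
The bilinear form $yx$ has rank at least $n-k\ge2$ on $\mathcal Y\times\mathcal X$, so it is an irreducible polynomial. By the Nullstellensatz it divides one of the two factors, and the quotient is a constant $c$. Thus $yMx$ vanishes on $\mathcal Y\times\mathcal X$ for $M=A-cI$ or for $M=\Delta-cI$.

This means that $M\mathcal X\subseteq\ran V$. If $\Pi$ is a projector onto $\mathcal X$, then $M\Pi=VR^*$ and $M(I-\Pi)=LU^*$ for some $R$ and $L$. In particular $\rank M\le k$, and~\eqref{eq:hyp} excludes $M=A-cI$. \hfill$\Box$
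\end{proof}

If $\Delta$ is determined by $(V,U)$, then so is $\Delta-cI$. For this remaining part, a converse of Lemma~\ref{lem:suff} holds.

\begin{Lemma}\label{lem:nec}
Let $R_1=[V\ \ L]$ and $R_2=[R\ \ U]$, and let $\Delta=R_1R_2^*$ be determined by $(V,U)$. Define
\[
\Psi=\{E:\ EA=AE,\ R_2^*ER_1=0\}.
\]
Then for all $E\in\Psi$ and $z\notin\sigma(A)$,
\begin{equation}\label{eq:nec}
\rho_\Delta(z)=\det\left(I_k-R_2^*(I+E)(zI-A)^{-1}R_1\right).
\end{equation}
\end{Lemma}
\begin{proof}
Let $\Pi$ be a projector with kernel $\ran R_1$. For small $E\in\Psi$, put
\[
S=(I+E\Pi)^{-1},\qquad T=(I+E)S.
\]
Then $SR_1=R_1$. Since $R_2^*E(I-\Pi)=0$, we also have $R_2^*S^{-1}=R_2^*(I+E)$, that is, $R_2^*T=R_2^*$. So $B=S^{-1}AS=T^{-1}AT$ satisfies~\eqref{eq:ind}, and
\[
S(B+\Delta)S^{-1}=A+R_1R_2^*(I+E).
\]
Taking characteristic polynomials and dividing by $\chi_A$ gives~\eqref{eq:nec} for small $E$. For fixed $z$ the identity is polynomial in $E$, so it holds on the whole linear space $\Psi$. \hfill$\Box$
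\end{proof}

Any lower bound must take account of the term $cI$, as the following example shows.

\begin{example}\label{ex:transl}
Let $A=J_m(0)\oplus J_m(2)$, where $J_m(\lambda)$ is the Jordan block of size $m$. Then $\Delta=2I$ is a shift of $0$ to $4$, and it needs no vectors at all.
\end{example}

\section{Eigenvalue of Geometric Multiplicity One}

Let $\lambda_0$ have algebraic multiplicity $m$ and geometric multiplicity one. Put $N=A-\lambda_0I$ and $t=z-\lambda_0$. Fix arbitrary right and left Jordan chains, so that
\[
Nv_j=v_{j-1},\qquad u_j^*N=u_{j-1}^*,\qquad v_0=u_0=0.
\]
For the analysis only, let $w_1^*,\ldots,w_m^*$ be the rows that are dual to $v_1,\ldots,v_m$ and vanish on the other generalized eigenspaces. Then $w_j^*N=w_{j+1}^*$, with $w_{m+1}=0$. For a row $y$ and a polynomial $f=\sum_p f_pt^p$, write
\[
y[f]=\sum_p f_p\,yN^p .
\]
There is a polynomial $h$ of degree less than $m$ with $u_m^*=w_1^*[h]$. Hence
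\begin{equation}\label{eq:hankel}
u_{m+1-j}^*=w_j^*[h],\qquad u_i^*v_j=h_{i+j-m-1},
\end{equation}
where $h_p=0$ for $p<0$, and $h_0\neq0$ because $u_1\ne0$. This is the Hankel structure of~\cite{CL}. In the same way, if $Z$ commutes with $A$, then $w_1^*Z=w_1^*[\theta]$ for a polynomial $\theta$ of degree less than $m$, and
\begin{equation}\label{eq:theta}
w_j^*[f]\,Z=w_j^*[f\theta],\qquad u_i^*Zv_j=(h\theta)_{i+j-m-1}.
\end{equation}
Finally, expanding the resolvent in powers of $N$ on the span of the $v_i$ gives
\begin{equation}\label{eq:res}
w_j^*[f](zI-A)^{-1}v_i=t^{j-i-1}\sum_{p=0}^{i-j}f_pt^p,
\end{equation}
which is zero if $i<j$.

Choose an integer $\ell\ge1$ with $\ell^2\le m$. In a first round we take the vectors
\begin{equation}\label{eq:round1}
v_{m-\ell+1},v_{m-\ell+2},\ldots,v_m\qquad\mbox{and}\qquad u_\ell,u_{2\ell},\ldots,u_{\ell^2}.
\end{equation}
By~\eqref{eq:hankel}, their inner products are exactly $h_0,\ldots,h_{\ell^2-1}$. From these we compute a polynomial $\eta$ with
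\[
\eta h\equiv1\pmod{t^{\ell^2}}.
\]
Because the matrix of inner products is Hankel, this single $\eta$ normalizes every segment of the chains of length at most $\ell^2$. In a second round each segment is moved with two more vectors.

\begin{Theorem}\label{thm:up}
Let $0=n_0<n_1<\cdots<n_r=m$, with $d_\beta:=n_\beta-n_{\beta-1}\le\ell^2$. Let $\delta=\lambda_1-\lambda_0\ne0$, and define
\begin{equation}\label{eq:round2}
f^{(\beta)}=t^{d_\beta}-(t-\delta)^{d_\beta},\qquad
x_\beta=v_{n_\beta},\qquad y_\beta^*=u_{m-n_{\beta-1}}^*[f^{(\beta)}\eta].
\end{equation}
Then $\Delta=\sum_{\beta=1}^r x_\beta y_\beta^*$ and $\widehat A=A+\Delta$ satisfy the following.
\begin{itemize}
\item[(a)] $\Delta$ is a shift of $\lambda_0$ to $\lambda_1$. It is determined by the $2\ell+2r$ generalized eigenvectors in~\eqref{eq:round1} and~\eqref{eq:round2}.
\item[(b)] The left and right Jordan chains of $A$ for all other eigenvalues remain Jordan chains of $\widehat A$. For each $\beta$, the span of $v_1,\ldots,v_{n_\beta}$ is invariant under $\widehat A$, and the span of $u_1,\ldots,u_{m-n_\beta}$ is invariant under $\widehat A^*$.
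\item[(c)] If $d_\beta+d_{\beta+1}\le\ell^2$ for all $\beta<r$, the Jordan form of $\widehat A$ is that of $A$ with $J_m(\lambda_1)$ in place of $J_m(\lambda_0)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Collect the right vectors in $V$ and the left vectors in $U$. Let $Z$ commute with $A$ and satisfy $U^*ZV=U^*V$. Applying~\eqref{eq:theta} to the vectors~\eqref{eq:round1} gives $h\theta\equiv h\pmod{t^{\ell^2}}$. Therefore
\[
y_\beta^*Z=w_{n_{\beta-1}+1}^*[f^{(\beta)}\eta h\theta],\qquad
f^{(\beta)}\eta h\theta\equiv f^{(\beta)}\pmod{t^{\ell^2}}.
\]
Note that $\deg f^{(\beta)}<d_\beta\le\ell^2$. By~\eqref{eq:res}, the $r\times r$ matrix
\begin{equation}\label{eq:G}
G(z)=\left(y_\beta^*Z(zI-A)^{-1}x_\gamma\right)_{\beta,\gamma}
\end{equation}
is upper triangular, with diagonal entries $f^{(\beta)}(t)/t^{d_\beta}$. Hence
\[
\frac{\chi_{A+\Delta Z}(z)}{\chi_A(z)}=\det(I_r-G(z))
=\prod_{\beta=1}^r\frac{(t-\delta)^{d_\beta}}{t^{d_\beta}}
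=\left(\frac{z-\lambda_1}{z-\lambda_0}\right)^m .
\]
This includes $Z=I$, so (a) follows from Lemma~\ref{lem:suff}.

The matrix $\Delta$ annihilates the left and right generalized eigenspaces of the other eigenvalues. On the span of $v_1,\ldots,v_m$, the matrix of $\widehat A$ is $J_m(\lambda_0)+D$. Row $n_\beta$ of $D$ lists the coefficients of $f^{(\beta)}\eta h$ from column $n_{\beta-1}+1$ on, and all other entries of $D$ vanish. So $J_m(\lambda_0)+D$ is block upper triangular with blocks of sizes $d_1,\ldots,d_r$. By~\eqref{eq:hankel}, the rows $u_1^*,\ldots,u_{m-n_\beta}^*$ span the same space as the $w_j^*$ with $j>n_\beta$. This proves (b).

Under the assumption of (c), the first block superdiagonal of $D$ is zero. Let $D_0$ be the block diagonal part of $D$. Then $J_m(\lambda_0)+D_0$ is an unreduced lower Hessenberg matrix, hence nonderogatory. Triangularize its diagonal blocks by a block diagonal similarity. This makes both $J_m(\lambda_0)+D_0$ and $J_m(\lambda_0)+D$ upper triangular, with constant diagonal $\lambda_1$ and the same superdiagonal. Such a matrix is nonderogatory exactly when its superdiagonal has no zero. Thus (c) holds. \hfill$\Box$
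\end{proof}

\begin{Corollary}\label{cor:up}
For every $\lambda_1\ne\lambda_0$, some shift of $\lambda_0$ to $\lambda_1$ is determined by at most $4\lceil m^{1/3}\rceil$ generalized eigenvectors.
\end{Corollary}
\begin{proof}
If $m\ne2,3$, then $\ell=\lceil m^{1/3}\rceil$ satisfies $\ell^2\le m$, and we take $r=\lceil m/\ell^2\rceil\le\ell$. If $m=2$ or $3$, take $\ell=1$ and $r=m$. \hfill$\Box$
\end{proof}

Each of these vectors is one evaluation $f(A)v_m$ or $f(A)^*u_m$. With segments about half as long, and with $\lfloor m/2\rfloor$ among the $n_\beta$, the count is still $O(m^{1/3})$. The shift then keeps the Jordan structure and the invariant subspaces spanned by the first halves of the chains (split after position $\lfloor m/2\rfloor$ of the right chain).

\begin{example}
Let $A=J_8(0)\oplus A_2$ with $A_2$ nonsingular. Let $v_1,\ldots,v_8$ be the first standard basis vectors, and let
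\[
h=1+t+t^2+t^3+h_4t^4+\cdots+h_7t^7
\]
with $h_4,\ldots,h_7$ unknown. Take $\lambda_1=1$, $\ell=2$ and $d_1=d_2=4$. The products of $u_2,u_4$ with $v_7,v_8$ give $\eta=1-t$, so
\[
y_1=-u_8+5u_7-10u_6+10u_5-4u_4,\qquad y_2=-u_4+5u_3-10u_2+10u_1.
\]
Whatever $h_4,\ldots,h_7$ are,
\[
A+v_4y_1^*+v_8y_2^*=\begin{bmatrix}F&*\\0&F\end{bmatrix}\oplus A_2,
\]
where $F$ is the companion matrix of $(z-1)^4$. Seven distinct vectors have been used. For $m=10^6$, Corollary~\ref{cor:up} uses at most $400$.
\end{example}

The vectors $y_\beta$ depend on the outcome of the first round. A large saving remains if we may only pick members of the given chains at positions fixed in advance. The next update has a sparsity pattern borrowed from the sparse companion matrices of~\cite{EKSV}.

\begin{Theorem}\label{thm:fixed}
Let $\ell=\lceil m^{1/2}\rceil$ and $j_0=m-\ell+1$. Let $\mathcal I$ consist of $m$ and the positive multiples of $\ell$ below $m$. For every monic polynomial $q$ of degree $m$, the fewer than $3\ell$ vectors
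\[
v_{j_0},\ldots,v_m,\qquad u_1,\ldots,u_{\ell-1},\qquad u_i\ \ (i\in\mathcal I)
\]
determine an update $\Delta$ with $\rho_\Delta(z)=q(z)/(z-\lambda_0)^m$.
\end{Theorem}
\begin{proof}
The rows $u_1^*,\ldots,u_{\ell-1}^*$ span the same space as $w_{j_0+1}^*,\ldots,w_m^*$. For $i\in\mathcal I$, subtract from $u_i^*$ the combination of these rows that makes the result $\tilde u_i^*$ vanish on $v_{j_0+1},\ldots,v_m$. For $j\ge j_0$, formulas~\eqref{eq:hankel} and~\eqref{eq:res} give
\[
\tilde u_i^*(zI-A)^{-1}v_j=\psi_i(t)\,t^{-j},\qquad
\psi_i(t)=\sum_{p=m+1-i}^{j_0}h_{p+i-m-1}t^{p-1}.
\]
These entries form a matrix of rank one. Hence $\Delta=\sum_{i\in\mathcal I}\sum_{j\ge j_0}c_{ij}v_j\tilde u_i^*$ has
\[
\rho_\Delta=1-\sum_{i,j} c_{ij}\psi_i(t)t^{-j}.
\]
Each $\psi_i(t)t^{-j}$ is a polynomial in $1/t$ with no constant term and with exact degree $i+j-m$. These degrees cover $1,\ldots,m$, so the $c_{ij}$ can be chosen to give $\rho_\Delta=q(z)/t^m$.

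The inner products of the listed vectors include all of $h_0,\ldots,h_{m-1}$. So every $Z$ in Lemma~\ref{lem:suff} has $\theta=1$ and $\Delta Z=\Delta$. \hfill$\Box$
\end{proof}

We turn to lower bounds. The next theorem makes no assumption on $A$ other than~\eqref{eq:hyp}. Its proof rests on the freedom to let $E$ depend on $z$ in~\eqref{eq:nec}.

\begin{Theorem}\label{thm:cube}
Let $\Delta$ be determined by $k$ vectors, and assume~\eqref{eq:hyp}. With $c$ as in Theorem~\ref{thm:conv}, the update $\Delta_0=\Delta-cI$ moves at most $k^3$ eigenvalues of $A$, of which at most $k^2$ are distinct.
\end{Theorem}
\begin{proof}
Write $\Delta_0=R_1R_2^*$ as in Lemma~\ref{lem:nec}. The $k\times k$ matrices $R_2^*A^pR_1$, $0\le p\le k^2$, are linearly dependent. So $\phi(A)\in\Psi$ for some nonzero polynomial $\phi$ of degree at most $k^2$. Write
\[
\phi(z)I-\phi(A)=P(z)(zI-A)
\]
with a matrix polynomial $P$. For $z\notin\sigma(A)$ with $\phi(z)\ne0$, take $E=-\phi(A)/\phi(z)$ in~\eqref{eq:nec}. This gives
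\[
\rho_{\Delta_0}(z)=\frac{\det\left(\phi(z)I_k-R_2^*P(z)R_1\right)}{\phi(z)^k}.
\]
The numerator is a polynomial, and both claims follow. \hfill$\Box$
\end{proof}

We can now show that Corollary~\ref{cor:up} has the right order, and that the count in~\eqref{eq:CL} is optimal for the kind of data used there. The hypothesis excludes translations such as Example~\ref{ex:transl}.

\begin{Theorem}\label{thm:low}
Let $n\ge2m$, and let $\Delta$ be a shift of $\lambda_0$ to $\lambda_1$ determined by a pair $(V,U)$ with $k$ columns in all. Suppose that
\[
\rank\Delta\le n/2\qquad\mbox{or}\qquad \lambda_1\notin\sigma(A)+\sigma(A)-\sigma(A).
\]
Then $k\ge m^{1/3}$. Moreover, $k\ge m$ in each of the following cases.
\begin{itemize}
\item[(a)] $V=[v_1\ \cdots\ v_a]$ and $U=[u_1\ \cdots\ u_b]$.
\item[(b)] $V$ is arbitrary and there are no left vectors.
\end{itemize}
\end{Theorem}
\begin{proof}
We may assume $k<m$. For every $c$ we have $\rank(A-cI)\ge\min\{m,n-m\}=m$, so~\eqref{eq:hyp} holds. Write $\Delta=cI+\Delta_0$ with $\Delta_0=VR^*+LU^*$.

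We claim that $\Delta_0$ moves at least $m$ eigenvalues. If $\rank\Delta\le n/2$, then $\rank(cI)\le n/2+k<n$, so $c=0$ and the claim holds. Otherwise, note that the eigenvalues of $A+\Delta_0$ are $m$ copies of $\lambda_1-c$ and $n-m$ numbers $\xi_1-c$ with $\xi_1\in\sigma(A)$. If $\lambda_1-c=\xi_2$ and $\xi_1-c=\xi_3$ both belonged to $\sigma(A)$, we would have $\lambda_1=\xi_1+\xi_2-\xi_3$. So one of the two groups lies wholly outside $\sigma(A)$, and the claim holds again. Theorem~\ref{thm:cube} now gives $m\le k^3$.

In cases (a) and (b) we show that $\Delta_0$ moves at most $k$ eigenvalues, which contradicts $k<m$.

In case (a), $U^*V=0$ by~\eqref{eq:hankel}. The subspaces $\ran V\subseteq\ker U^*$ are invariant under $A$, and $\Delta_0$ maps the larger into the smaller. So $A$ and $A+\Delta_0$ induce the same map on their quotient, which has dimension $n-k$.

In case (b), $\Delta_0=VR^*$. Put $\widehat A=A+\Delta_0$. Take any column $x$, any row $y$ with $yV=0$, and $S=T=(I+\tau xy)^{-1}$ with $\tau$ small. Then $S(B+\Delta_0)S^{-1}=\widehat A+\tau\Delta_0xy$. The characteristic polynomial of this matrix does not depend on $\tau$, so
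\[
y(zI-\widehat A)^{-1}\Delta_0x=0 .
\]
Hence the subspace $\sum_{p\ge0}\ran(\widehat A^{\,p}\Delta_0)$ lies in $\ran V$. It is invariant under $\widehat A$ and contains $\ran\Delta_0$. It is therefore invariant under $A$, and the two matrices agree on the quotient, which has dimension at least $n-k$. \hfill$\Box$
\end{proof}

The update~\eqref{eq:CL} keeps the half chains themselves, and not only their spans. This property also costs $m$ vectors when $n\ge2m$ and $\rank\Delta\le n/2$, whatever data are used. Indeed, it gives $\Delta v_j=\delta v_j$ and $u_j^*\Delta=\delta u_j^*$ for $j\le m/2$. Since the two half chains are orthogonal, $\delta$ is an eigenvalue of $\Delta$ of multiplicity at least $m$. Thus $\rank\Delta\ge m$, whereas $k<m$ would give $c=0$ and $\rank\Delta\le k$.

\section{Eigenvalues with Jordan Blocks of Equal Size}

Let $\mu_1,\ldots,\mu_\nu$ be distinct eigenvalues of $A$. Suppose that $\mu_i$ has exactly $g_i$ Jordan blocks, all of size $s_i$. This includes the nonderogatory case $g_i=1$ and the semisimple case $s_i=1$. The other eigenvalues of $A$ are unrestricted. Put
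\[
m=\sum_i g_is_i,\qquad
K=\max\Big\{\Big(\sum_i g_i^3s_i\Big)^{1/3},\ \Big(\sum_i g_i^2\Big)^{1/2}\Big\}.
\]
Note that $g_i\le K\le m$. In the construction below, vectors belonging to different eigenvalues are added together, and biorthogonality keeps their contributions apart.

\begin{Theorem}\label{thm:up2}
Given any $m$ complex numbers, there is an update that substitutes them for the $m$ copies of $\mu_1,\ldots,\mu_\nu$, keeps the other eigenvalues, and is determined by at most $14K$ vectors.
\end{Theorem}
\begin{proof}
Consider first one eigenvalue with $g$ blocks of size $s$. Let $v_j$ and $u_j$ now be the $n\times g$ matrices formed by the $j$th vectors of the chains in a right and a left Jordan basis, and define the dual blocks $w_j^*$ accordingly. Formulas~\eqref{eq:hankel}--\eqref{eq:res} remain valid with $s$ in place of $m$ and with $g\times g$ coefficients, multiplied in the order written. The coefficient $h_0$ is nonsingular because $u_1^*=h_0w_s^*$ has rank $g$.

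In~\eqref{eq:round2}, let $f^{(\beta)}$ be any diagonal matrix polynomial of degree less than $d_\beta$. If $Z$ preserves the inner products of the first round, the computation of~\eqref{eq:G} is unchanged. So $G(z)$ is upper triangular of order $gr$, with diagonal blocks $f^{(\beta)}(t)/t^{d_\beta}$.

For $\mu_i$ we use
\[
\ell_i=\max\left\{1,\left\lfloor(g_is_i/K)^{1/2}\right\rfloor\right\},\qquad r_i=\lceil s_i/\ell_i^2\rceil .
\]
Then $g_is_i/(4K)\le\ell_i^2\le s_i$, and
\begin{equation}\label{eq:count}
\sum_i(g_i\ell_i)^2\le\sum_ig_i^2+\frac1K\sum_ig_i^3s_i\le2K^2,\qquad g_ir_i\le4K+g_i\le5K.
\end{equation}

By a theorem of Moon and Moser~\cite{MM}, squares of total area $\alpha$ can be packed, with parallel sides, in a square of area $2\alpha$. So squares of sides $g_i\ell_i$ fit in a square of side $2K$. Rounding the coordinates of their corners down, we obtain disjoint blocks in an array of order $\lfloor2K\rfloor$. Pad the first-round right and left vectors of $\mu_i$ with zero vectors, so that they occupy the column and row positions of the $i$th block. Summing over $i$ gives matrices $V'$ and $U'$ with $\lfloor2K\rfloor$ columns each.

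Left and right generalized eigenvectors of different eigenvalues are orthogonal, and a matrix $Z$ commuting with $A$ preserves each generalized eigenspace. Hence the $i$th block of $U'^*ZV'$ consists of the first-round products for $\mu_i$ alone. So $U'^*V'$ yields the polynomial $\eta$ for every $\mu_i$, and the condition $U'^*ZV'=U'^*V'$ preserves all first-round products.

Pad the second-round vectors with zero vectors at the end, and sum over $i$. This gives matrices $X$ and $Y$ with $\max_i g_ir_i\le5K$ columns. Let $\Delta=XY^*$. For every $Z$ as above, $Y^*Z(zI-A)^{-1}X$ is the sum of the padded matrices~\eqref{eq:G}. Therefore
\[
\frac{\chi_{A+\Delta Z}(z)}{\chi_A(z)}
=\prod_\gamma\Big(1-\sum_i\frac{f_{i\gamma}(z)}{(z-\mu_i)^{d_{i\gamma}}}\Big).
\]
Here $d_{i\gamma}$ is the length of the segment of $\mu_i$ served by column $\gamma$, or zero for a padded column, so $\sum_\gamma d_{i\gamma}=g_is_i$. The $f_{i\gamma}$ are polynomials of our choice, of degree less than $d_{i\gamma}$. By partial fractions, the $\gamma$th factor can be made any monic polynomial of degree $\sum_id_{i\gamma}$ divided by $\prod_i(z-\mu_i)^{d_{i\gamma}}$. This assigns the $m$ new eigenvalues. By Lemma~\ref{lem:suff}, $\Delta$ is determined by $[V'\ X]$ and $[U'\ Y]$, which have at most $14K$ columns in all. \hfill$\Box$
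\end{proof}

For one eigenvalue, Theorem~\ref{thm:cube} gives only $k\ge(gs)^{1/3}$, while $K=gs^{1/3}$. To close the gap we need a lemma on spaces of matrices. Its proof is a maximal rank argument of the kind used by Flanders~\cite{Flanders}; related square-root bounds appear in~\cite{Meshulam,Amsel}.

\begin{Lemma}\label{lem:space}
Let $\mathcal N\subseteq\C^{g\times g}$ be a subspace of codimension less than $j(j+1)/2$. There are $F_1\in\C^{g\times p}$ and $F_2\in\C^{q\times g}$, with $p+q\le j-1$, such that every $g\times g$ matrix is congruent modulo $\mathcal N$ to one of the form $F_1M_1+M_2F_2$.
\end{Lemma}
\begin{proof}
Let $\mathcal C$ be the annihilator of $\mathcal N$ for the trace form. By duality, it suffices to find $F_1$ and $F_2$ such that no nonzero $C\in\mathcal C$ satisfies both $CF_1=0$ and $F_2C=0$. We use induction on $j$. If $j=1$, then $\mathcal C=0$.

Choose $x$ to maximize $\alpha=\dim\mathcal Cx$, and let $\mathcal C'=\{C\in\mathcal C:Cx=0\}$. If $\alpha\ge j$, then $\dim\mathcal C'<j(j-1)/2$. Apply the induction hypothesis to $\mathcal C'$ and append $x$ to $F_1$.

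Let $\alpha\le j-1$, and let $C_1x,\ldots,C_\alpha x$ be a basis of $\mathcal Cx$. Take $C\in\mathcal C'$ and any vector $w$. Since $C(x+\epsilon w)=\epsilon Cw$, maximality shows that
\[
C_1(x+\epsilon w),\ \ldots,\ C_\alpha(x+\epsilon w),\ Cw
\]
are dependent for $\epsilon\ne0$. Letting $\epsilon\to0$ gives $\ran C\subseteq\mathcal Cx$. Now take $F_1$ empty, and let $F_2$ have $\alpha$ rows and be injective on $\mathcal Cx$. If $C\in\mathcal C$ and $F_2C=0$, then $Cx=0$. Hence $\ran C\subseteq\mathcal Cx$, and so $C=0$. \hfill$\Box$
\end{proof}

\begin{Theorem}\label{thm:low2}
Let $n\ge2m$. Suppose that $\Delta$ is determined by $k$ vectors, that $\rank\Delta\le n/2$, and that no $\mu_i$ is an eigenvalue of $A+\Delta$. Then $k\ge K/2$.
\end{Theorem}
\begin{proof}
Since $K\le m$, we may assume $k<m$. As in the proof of Theorem~\ref{thm:low}, condition~\eqref{eq:hyp} holds and $c=0$. So Lemma~\ref{lem:nec} applies to $\Delta$, and $k\ge1$.

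Let $\mathcal Z$ be the algebra of matrices commuting with $A$. Let $\mathcal J$ be the span of all $A^pE$ with $p\ge0$ and $E\in\Psi$. The quotient $\mathcal Q=\mathcal Z/\mathcal J$ has dimension at most $k^2$, and multiplication by $A$ acts on it. The spectral projectors $\Pi_i$ of the $\mu_i$ are polynomials in $A$, so
\begin{equation}\label{eq:dimQ}
\sum_i\dim\Pi_i\mathcal Q\le k^2 .
\end{equation}
Fix $i$ and drop it from the notation. The algebra $\Pi\mathcal Z$ is the algebra of $g\times g$ matrices over $\C[t]/(t^s)$, with $t$ acting as $A-\mu I$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the sizes of the Jordan blocks of $t$ on $\Pi\mathcal Q$, followed by zeros. We claim that
\begin{equation}\label{eq:claim}
k\,\kappa_{j(j+1)/2}\ge(g-j+1)s,\qquad 1\le j\le g.
\end{equation}

Put $\kappa=\kappa_{j(j+1)/2}$ and $\mathcal M=t^\kappa\Pi\mathcal Q$. The dimension of $\mathcal M/t\mathcal M$ is the number of blocks longer than $\kappa$, which is less than $j(j+1)/2$. The map
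\[
\pi:\Pi\mathcal Z\to\mathcal M,\qquad \pi(H)=t^\kappa H+\mathcal J,
\]
is onto and commutes with $t$. It thus induces a map from the constant $g\times g$ matrices onto $\mathcal M/t\mathcal M$. Apply Lemma~\ref{lem:space} to the kernel of this map.

Let $\mathcal M'$ be the image under $\pi$ of all $F_1M_1+M_2F_2$, where $M_1$ and $M_2$ now have entries in $\C[t]/(t^s)$. Then $t\mathcal M'\subseteq\mathcal M'$ and $\mathcal M=\mathcal M'+t\mathcal M$. Since $t$ is nilpotent, $\mathcal M'=\mathcal M$. In particular $\pi(\Pi)=\pi(H)$ for some $H=F_1M_1+M_2F_2$. This $H$ factors through $(\C[t]/(t^s))^{j-1}$. As an $n\times n$ complex matrix, it therefore satisfies
\[
\rank H\le(j-1)s,\qquad (A-\mu I)^\kappa(\Pi-H)\in\mathcal J .
\]

Let $\omega(z)=\chi_A(z)/(z-\mu)^{gs}$ and $\phi(z)=(z-\mu)^\kappa\omega(z)$. Since $\omega(A)=\omega(A)\Pi$, we have $\phi(A)(I-H)\in\mathcal J$. Write
\[
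\phi(A)(I-H)=\sum_pA^pE_p,\qquad E_p\in\Psi,
\]
and put $E(z)=\sum_pz^pE_p$. Then
\begin{align*}
\phi(z)(I-H)-E(z)&=(\phi(z)I-\phi(A))(I-H)-\sum_p(z^pI-A^p)E_p\\
&=P(z)(zI-A)
\end{align*}
for a matrix polynomial $P$, because $H$ and the $E_p$ commute with $A$. Taking $E=-E(z)/\phi(z)$ in~\eqref{eq:nec} gives
\[
\rho_\Delta(z)=\det\Big(I_k-\frac{R_2^*P(z)R_1}{\phi(z)}-R_2^*(zI-A)^{-1}HR_1\Big).
\]
Let $H=H_1H_2$ be a full rank factorization. The range of $H$ is invariant under $A$, so $AH_1=H_1A_0$ for a matrix $A_0$ of order $\rank H$. By the Schur complement formula,
\[
\det(zI-A_0)\,\rho_\Delta(z)=
\det\begin{bmatrix}zI-A_0&H_2R_1\\ R_2^*H_1&I_k-R_2^*P(z)R_1/\phi(z)\end{bmatrix}.
\]
The right side becomes a polynomial when its last $k$ rows are multiplied by $\phi$. Hence the pole of $\rho_\Delta$ at $\mu$ has order at most $k\kappa+(j-1)s$. That order is $gs$, because $\mu\notin\sigma(A+\Delta)$. This proves~\eqref{eq:claim}.

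By~\eqref{eq:claim}, each $\kappa_{j(j+1)/2}$ with $j\le g$ is also at least one. Since the $\kappa_p$ are nonincreasing,
\[
\dim\Pi\mathcal Q\ge\sum_{j=1}^g j\,\kappa_{j(j+1)/2}
\ge\max\left\{\binom{g+2}{3}\frac sk,\ \binom{g+1}{2}\right\}.
\]
Summing over $i$ and using~\eqref{eq:dimQ}, we obtain $6k^3\ge\sum g_i^3s_i$ and $2k^2\ge\sum g_i^2$. Thus $k\ge K/2$. \hfill$\Box$
\end{proof}

\begin{example}
Under the restrictions of Theorem~\ref{thm:low2}, the least number of vectors that removes $m$ eigenvalues has order $m$ if they form one semisimple eigenvalue, order $m^{1/2}$ if they are all simple, and order $m^{1/3}$ if they form one Jordan block.
\end{example}

\section{Conclusions and Open Problems}

For $n\ge2m$ and updates of rank at most $n/2$, the $m$ vectors in the shift~\eqref{eq:CL} cannot be reduced as long as one works with the leading parts of the chains or keeps the half chains unchanged. Once both conditions are dropped, the least number lies between $m^{1/3}$ and $4\lceil m^{1/3}\rceil$. The saving depends on using left and right vectors together, since right vectors alone give none.

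Three questions remain open. First, if only members of the given chains at fixed positions may be used, Theorems~\ref{thm:fixed} and~\ref{thm:low} leave a gap between the orders $m^{1/3}$ and $m^{1/2}$. Second, Theorem~\ref{thm:cube} applies to an eigenvalue with Jordan blocks of unequal sizes, but we have not found the exact order in that case. Third, all our statements assume exact data. The polynomials $f^{(\beta)}$ can have large coefficients, and we make no claim of numerical stability. It would be useful to know how many vectors are needed when the norm of the update is also bounded.

\end{document}
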